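# Minimax Sub-optimality of the Robust LQG Regulator up to the Optimal Coprime Factors Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to absolute constants, the worst-case relative LQG sub-optimality of robust Linear Time Invariant (**LTI**) control when the normalized coprime factors of a discrete-time plant are known up to an additive error $\gamma$. Write $\gamma=\rho b$, where $b$ is the optimal stability margin of the nominal model and $0<\rho<1$. For strictly proper plants of any order and dimensions, an explicit controller has relative excess cost $\mathcal O\big(\rho^2/((1-\rho)(1-\rho+b^2))\big)$ on the whole uncertainty set. For every $\rho$ and every $b\le1/2$, a model with two inputs and two outputs gives a matching lower bound for all LTI controllers. The worst case over all models is therefore of order $\rho^2(1-\rho)^{-2}$. For strictly proper single-input single-output (**SISO**) plants it is of order $\rho^2(1-\rho)^{-3/2}$, again with matching bounds. The quasi-convex synthesis of Zhang et al. (2021) misses this order: as $\rho\to1$, its relative excess cost is at least of order $(1-\rho)^{-2}$ on a family of first-order models.

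## 1 Introduction

A common route to learning a controller is to estimate a model, certify a bound on its error, and design one controller for all plants within that bound (Dean et al., 2020; Zheng et al., 2021). Zhang et al. (2021) carried this scheme over to unstable, partially observed plants by placing the error on the coprime factors. Their Theorem 4.1 compares the LQG cost of the robust controller with the optimal cost of the true plant.

In this paper the best possible order of such a comparison is found. A quadratic gap is already known for sufficiently small errors, with plant-dependent constants (Mania et al., 2019). The results below cover every radius below the limit of robust stabilizability. Near that limit, the worst-case gap diverges with exponent $2$ for multivariable plants and with exponent $3/2$ for strictly proper SISO plants.

### 1.1 The Robust Linear Quadratic Gaussian Problem

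Consider the loop $y=G(u+w)+\nu$, $u=-Ky$, with $p$ outputs, $m$ inputs, and independent standard white Gaussian noises $w,\nu$. Plants and controllers are proper and real rational. The steady-state value of $\mathbb E(|y_t|^2+|u_t|^2)$ is

$$J(G,K)=\left\|\begin{bmatrix}I\\K\end{bmatrix}(I+GK)^{-1}\begin{bmatrix}I&G\end{bmatrix}\right\|_2^2,$$

with $J=\infty$ if $K$ does not internally stabilize $G$. Let $J^*(G)=\inf_KJ(G,K)$ and

$$\operatorname{gap}(G,K)=\frac{J(G,K)-J^*(G)}{J^*(G)}.$$

The problem is to choose one $K$ that makes the gap small for every $G$ in the uncertainty set.

### 1.2 The Main Technical Ingredient

Stabilizing controllers correspond to stable solutions of a Bézout equation. The solution of least $\mathcal H_2$ norm is the nominal LQG controller, and a solution of least $\mathcal H_\infty$ norm is a maximally robust controller. The two are blended here by an analytic weight built from the Lagrange multiplier of the $\mathcal H_2$ problem. One blending step achieves the optimal multivariable order. For SISO plants, an additional step with a larger weight lowers the exponent from $2$ to $3/2$.

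### 1.3 Contributions

Let the nominal model be strictly proper with optimal margin $b$. Let the uncertainty radius be $\gamma=\rho b$, and put $\varepsilon=1-\rho$. The table gives the supremum of the minimax gap over each class of models, up to absolute constants, for every $0<\rho<1$.

| Nominal models | True plants | Order |
|---|---|---|
| any dimensions, given margin $b\le1/2$ | strictly proper | $\rho^2/(\varepsilon(\varepsilon+b^2))$ |
| any dimensions, given margin $b\le1/2$ | feedthrough allowed | $\rho^2/\varepsilon^2$ |
| SISO, all margins | strictly proper | $\rho^2/\varepsilon^{3/2}$ |

The upper bounds in the first two rows also hold for $b>1/2$.

For normalized factors, the bound in Theorem 4.1 of Zhang et al. (2021) is at least $b^{-2}\varepsilon^{-2}-1$. When $b<1$, it does not vanish as $\gamma\to0$. The loss is not confined to the analysis: Proposition 5.3 shows that the synthesis itself can exceed the SISO optimum by a factor of order $\varepsilon^{-1/2}$.

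Section 2 fixes the setup and Section 3 constructs the controllers. Upper bounds are stated in Section 4, lower bounds in Section 5, and open cases in Section 6. Related work and all proofs are in the Appendices.

## 2 General Setup and Technical Preliminaries

Transfer matrices are written in the variable $\zeta=1/z$. *Stable* means real rational with no poles in $|\zeta|\le1$. *Strictly proper* means vanishing at $\zeta=0$. A square stable matrix is *unimodular* if its inverse is stable. Pointwise inequalities are meant on the unit circle.

| | Nomenclature |
|---|---|
| $\int$ | Mean over the unit circle |
| $\lvert A\rvert$, $\lVert A\rVert_{\rm op}$ | Frobenius norm and operator norm |
| $\langle A,B\rangle$ | $\int\operatorname{tr}B^*A$, which is real for real coefficients |
| $\lVert A\rVert_2$, $\lVert A\rVert_\infty$ | $(\int\lvert A\rvert^2)^{1/2}$ and $\sup\lVert A\rVert_{\rm op}$ |
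| $x\lesssim y$ | $x\le Cy$ with an absolute constant $C$ |

### 2.1 The Uncertainty Set and the Optimal Margin

Let $G^{\mathtt{md}}=\widetilde M^{-1}\widetilde N$ be a strictly proper nominal model. Its left coprime factorization $F=[\widetilde M\ \ \widetilde N]$ is taken to be *normalized*, that is, $FF^*=I$. The *optimal margin* is

$$b=\max\{1/\|Z\|_\infty:\ Z\text{ stable},\ FZ=I\}\in(0,1].$$

This is a Nehari problem with rational data, and the maximum is attained (Glover and McFarlane, 1989). Throughout,

$$0<\gamma<b,\qquad\rho=\gamma/b,\qquad\varepsilon=1-\rho.$$

**Definition 2.1.** The set $\mathcal G^+_\gamma$ consists of the plants with left factors $F_\Delta=F+\Delta$, where $\Delta$ is stable and $\|\Delta\|_\infty<\gamma$. Its strictly proper members form $\mathcal G_\gamma$. The *minimax gaps* are

$$\mathcal R=\inf_K\sup_{G\in\mathcal G_\gamma}\operatorname{gap}(G,K),\qquad \mathcal R^+=\inf_K\sup_{G\in\mathcal G^+_\gamma}\operatorname{gap}(G,K).$$

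The set $\mathcal G^+_\gamma$ is the uncertainty set of Zhang et al. (2021) for normalized factors.

### 2.2 The Youla–Kučera Parameterization

Put $L=F/\gamma$ and $D=\Delta/\gamma$, so that $\|D\|_\infty<1$. A *solution* is a stable $W$ with $LW=I$. Solutions $W=[W_y;W_u]$ correspond one-to-one to the controllers $K=W_uW_y^{-1}$ that stabilize $G^{\mathtt{md}}$. A *comparator* for the perturbed plant is a stable $g$ with $(L+D)g=I$.

**Proposition 2.2.** *Let $G\in\mathcal G^+_\gamma$, and let $K$ correspond to the solution $W$.*

*(a) $K$ stabilizes $G$ if and only if $I+DW$ is unimodular. In that case, with $X=(I+DW)^{-1}$ and $f=WX$,*

$$(L+D)f=I,\qquad X=Lf=I-Df,\qquad\gamma^2J(G,K)=\|fF_\Delta\|_2^2.\tag{1}$$

*(b) $\gamma^2J^*(G)$ is the infimum of $\|gF_\Delta\|_2^2$ over all comparators $g$.*

*(c) If $K$ stabilizes every plant in $\mathcal G_\gamma$, then $\|W\|_\infty\le1$.*

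The symbols $X$ and $f$ keep this meaning below, and $\mu=X+X^*-I$.

## 3 Robust Controller Synthesis

Fix a solution $W_\infty$ with $\|W_\infty\|_\infty=\rho$. Let $W_2$ be the solution of least $\mathcal H_2$ norm, and put

$$j=\|W_2\|_2^2=\gamma^2J^*(G^{\mathtt{md}}).$$

**Lemma 3.1.** *The solution $W_2$ exists, and there is a stable $p\times p$ matrix $h$ such that*

$$\langle x,W_2\rangle=\langle Lx,h\rangle\quad\text{for all stable }x,\tag{2}$$

$$W_2^*W_2=h+h^*-h(0),\qquad h(0)\succeq0,\qquad\operatorname{tr}h(0)=j.\tag{3}$$

*Moreover, $\gamma^2p\le j\le p$ and $\|h\|_2\le\rho\sqrt j$. If $p=1$, then $\|hW_2\|_2\le2\sqrt j$.*

**Definition 3.2 (Blending).** Let $\kappa=4/\varepsilon$. For $\lambda\ge1$ and a solution $U$, set

$$v_\lambda=\lambda I+\kappa h,\qquad\mathcal B_\lambda(U)=\big(U(v_\lambda-I)+W_2\big)v_\lambda^{-1}.$$

**Lemma 3.3.** *The matrix $v_\lambda$ is unimodular, with $\|v_\lambda^{-1}\|_\infty\le1$. The matrix $W=\mathcal B_\lambda(U)$ is a solution, and pointwise*

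$$W^*W\preceq\big(\|U\|_{\rm op}^2+\varepsilon/4\big)\big(I-v_\lambda^{-*}v_\lambda(0)v_\lambda^{-1}\big).\tag{4}$$

The next lemma turns the pointwise margin left by $U$ into a weighted bound on the perturbed closed loop.

**Lemma 3.4.** *Let $U$ be a solution, and let $\sigma$ be a continuous function on the circle with*

$$\varepsilon/2\le\sigma\le1-\|U\|_{\rm op}^2-\varepsilon/4.$$

*Then $W=\mathcal B_1(U)$ satisfies $\|W\|_\infty<1$. For every plant in $\mathcal G^+_\gamma$,*

$$\sigma f^*f\preceq\mu,\qquad\int\sigma|f|^2\le\min\{4j/\varepsilon,\ 2\operatorname{tr}X(0)\}.\tag{5}$$

Two controllers are used in the sequel:

- $K_{\rm I}$ corresponds to $\mathcal B_1(W_\infty)$.
- $K_{\rm II}$ corresponds to $\mathcal B_1(\mathcal B_\lambda(W_\infty))$, with $\lambda=\varepsilon^{-1/2}(1+j/\varepsilon)$.

Both are computed from the nominal model and $\gamma$ alone.

## 4 Sub-optimality Guarantees

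**Theorem 4.1.** *For every strictly proper nominal model and every $0<\gamma<b$,*

$$\sup_{G\in\mathcal G^+_\gamma}\operatorname{gap}(G,K_{\rm I})\lesssim\frac{\rho^2}{\varepsilon^2},\qquad\sup_{G\in\mathcal G_\gamma}\operatorname{gap}(G,K_{\rm I})\lesssim\frac{\rho^2}{\varepsilon(\varepsilon+b^2)}.$$

**Theorem 4.2.** *For every strictly proper SISO nominal model and every $0<\gamma<b$,*

$$\mathcal R\lesssim\rho^2\varepsilon^{-3/2}.$$

*The bound is achieved by $K_{\rm II}$ if $\rho\ge1/2$ and $\gamma\le1/2$, and by $K_{\rm I}$ otherwise.*

**Remark 1 (Fixed Models).** For a fixed model, Theorem 4.1 gives $\mathcal R=\mathcal O(1/\varepsilon)$ as $\gamma\to b$. The exponents $2$ and $3/2$ for $\mathcal R$ describe guarantees that are uniform over models. They are reached by models with $b^2$ of order $\varepsilon$.

**Remark 2 (End-to-End Use).** Suppose that $T$ samples yield a strictly proper model and, with probability $1-\delta$, a valid radius $\gamma_T<b$ for its normalized factors. On that event, the gap of $K_{\rm I}$ is $\lesssim\gamma_T^2/(b-\gamma_T)^2$. The lower bounds below concern guarantees over the whole uncertainty set and are not statistical lower bounds.

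## 5 Lower Bounds

All examples are built from the first-order models

$$G_{a,b}(z)=\frac{bc(1-a^2)}{(b^2+c^2a^2)z-a},\qquad c=\sqrt{1-b^2},\quad0\le a<1,\quad0<b\le\tfrac12.$$

The optimal margin of $G_{a,b}$ is exactly $b$. Below, $\varepsilon_0\le1/4$ is a sufficiently small absolute constant.

**Theorem 5.1.** *For every $0<\rho<1$ there is a strictly proper first-order SISO model with $\mathcal R\gtrsim\rho^2\varepsilon^{-3/2}$. For $\varepsilon\le\varepsilon_0$ one may take $G_{\rho,\sqrt\varepsilon}$. In that case a single plant $G^{\mathtt{pt}}\in\mathcal G_\gamma$ satisfies $\operatorname{gap}(G^{\mathtt{pt}},K)\gtrsim\varepsilon^{-3/2}$ for every $K$ that stabilizes all of $\mathcal G_\gamma$.*

**Theorem 5.2.** *For every $0<\rho<1$ and $0<b\le1/2$ there is a strictly proper $2\times2$ model, of McMillan degree two and margin $b$, with*

$$\mathcal R\gtrsim\frac{\rho^2}{\varepsilon(\varepsilon+b^2)}.$$

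*There is also such a model with $\mathcal R^+\gtrsim\rho^2/\varepsilon^2$.*

For normalized factors and any choice of its tuning parameters, the synthesis in Theorem 3.8 of Zhang et al. (2021) solves

$$\min\|W\|_2\quad\text{subject to}\quad LW=I,\quad\|W\|_\infty\le r\tag{6}$$

for some $r<1$. Feasibility requires $r\ge\rho$. The minimum is taken over $\mathcal H_\infty$, and the cost of the minimizer is given by (1).

**Proposition 5.3.** *Let $\varepsilon\le\varepsilon_0$ and $G^{\mathtt{md}}=G_{\rho,\sqrt\varepsilon}$. For every $r\in[\rho,1)$, the minimizer of (6) has gap $\gtrsim\varepsilon^{-2}$ on the plant $G^{\mathtt{pt}}$ of Theorem 5.1. The nominal LQG controller fails to stabilize some plant in $\mathcal G_\gamma$.*

**Remark 3 (Three Designs).** On this model the worst-case gap is infinite for certainty equivalence, at least of order $\varepsilon^{-2}$ for (6), and of the optimal order $\varepsilon^{-3/2}$ for $K_{\rm II}$.

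## 6 Conclusion and Future Work

The minimax relative LQG cost of LTI control under normalized coprime factors uncertainty has been determined, up to absolute constants, for the three classes in Section 1.3. The extremal models have only one or two states.

Theorem 4.1 also applies to three further cases, where its sharpness is not decided here: a prescribed margin $b>1/2$, SISO plants with uncertain feedthrough, and plants for which exactly one of $p,m$ equals one. The joint dependence of the SISO gap on $b$ and $\varepsilon$ also remains open.

# Appendix

Appendix A discusses earlier work, and Appendix B lists the standard inequalities used. Appendix C treats the closed loop maps and the lemmas of Section 3. The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

## A Related Works

*Learning LQG Controllers:* Zheng et al. (2021) prove a gap linear in the additive model error for stable plants. Their radius is limited by the robustness of the optimal LQG controller, and they ask for lower bounds on robust synthesis. Mania et al. (2019) obtain a quadratic gap for certainty equivalence under small state-space errors, so the quadratic order at small radius is not claimed as new. Lee et al. (2026) prove local statistical lower bounds for large samples. These works describe uncertainty differently, and none gives the order of the gap near the limit of robust stabilizability.

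*Robust Control:* The margin $b$ is that of Glover and McFarlane (1989). Guaranteed-cost methods, such as that of Stoorvogel (1993), bound the worst-case $\mathcal H_2$ cost by dissipation inequalities, and Lemma 3.4 follows that idea. Competitive control (Goel and Hassibi, 2021) and robust regret control (Liu and Seiler, 2025) compare against non-causal controllers, one disturbance at a time. The latter also lets the benchmark depend on the uncertain plant.

*Simultaneous $\mathcal H_2$ and $\mathcal H_\infty$ Bounds:* Interpolants that are nearly optimal in both norms go back to Kaftal et al. (1992) and Foias and Frazho (1992). Such results control the nominal cost. Analytic cut-offs like $v_\lambda^{-1}$ are standard in the interpolation of Hardy spaces (Kislyakov, 1999). The operator formula for $W_2$ and its rationality are known (Frazho et al., 2011) and are rederived below for completeness.

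## B Norm and Inequality Preliminaries

**(B1)** For $k\in\mathcal H_2$ and $|\zeta_0|<1$, one has $\|k\|_2^2\ge(1-|\zeta_0|^2)|k(\zeta_0)|^2$.

**(B2)** Let $\phi$ be analytic in the disc, real on the real axis, and bounded by one. For $0\le s,t<1$, Harnack's inequality for $1-\operatorname{Re}\phi$ gives

$$1-\phi(s)\le\max\{\vartheta,1/\vartheta\}(1-\phi(t)),\qquad\vartheta=\frac{(1-s)(1+t)}{(1+s)(1-t)}.$$

**(B3)** If $|x_i|\le1$ for all $i$, then $|1-\prod_ix_i|\le\sum_i|1-x_i|$.

**(B4)** (Small gain theorem; Zhou et al., 1996.) For a stable $V$, the matrix $I+DV$ is unimodular for all stable $D$ with $\|D\|_\infty<1$ if and only if $\|V\|_\infty\le1$.

**(B5)** If $0\preceq A\preceq B$, then $|A|\le|B|$. If $\|D\|_{\rm op}\le1$, then $|WDW|\le|W^*W|$, because $|WDW|^2=\operatorname{tr}(W^*W\cdot DWW^*D^*)$.

## C Closed Loop Maps and Controller Construction

**Proof of Proposition 2.2.** The matrix $(L+D)W_\infty=I+DW_\infty$ is unimodular, so $F_\Delta$ is coprime. Since $\widetilde N(0)=0$, evaluating $LW_\infty=I$ at zero gives $\|\widetilde M(0)^{-1}\|_{\rm op}\le1/b$. Hence the first block of $F_\Delta(0)$ is invertible, and $G$ is proper. It is strictly proper exactly when the last $m$ columns of $D(0)$ vanish.

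Part (a) is the standard coprime factor stability test (Vidyasagar, 1985, Chapter 5), together with the identity

$$[I;K](I+GK)^{-1}[I\ \ G]=W\big((L+D)W\big)^{-1}(L+D).$$

Part (b) is the same parameterization applied to $G$. If $G$ has feedthrough, the top block of $g(0)$ may be singular. An arbitrarily small constant change of the Youla parameter makes it invertible, so the infimum is unaffected.

For (c), the perturbations $D=\zeta D_0$ give strictly proper plants. Apply (B4) to $V=\zeta W$. ∎

**Proof of Lemma 3.1.** Let $\mathcal T$ be multiplication by $L$, acting on $\mathcal H_2$ matrices with $p$ columns. For $k\in\mathcal H_2$,

$$\|k\|_2^2=\langle W_\infty k,\mathcal T^*k\rangle\le\rho\|k\|_2\|\mathcal T^*k\|_2.$$

Thus $\mathcal T\mathcal T^*$ is invertible. Put $h=(\mathcal T\mathcal T^*)^{-1}I$. Then $W_2=\mathcal T^*h$ is the least-norm element of $\mathcal H_2$ with $LW_2=I$. This gives (2) and $\|h\|_2\le\rho\sqrt j$.

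Let $\Pi_+$ be the projection onto $\mathcal H_2$ and $\Pi_-$ its complement. Since $FF^*=I$,

$$h=\gamma^2I+\Pi_+\big(F\,\Pi_-(F^*h)\big).$$

The last term lies in the range of the Hankel operator of the stable rational matrix $F$, so it is rational and stable. Hence $h$ and $W_2=\Pi_+(L^*h)$ are stable.

Taking $x=W_2k$ in (2) shows that $h=\Pi_+(W_2^*W_2)$, which gives (3). The identity $FW_2=\gamma I$ gives $j\ge\gamma^2p$, and minimality gives $j\le\|W_\infty\|_2^2\le p$.

If $p=1$, then (3) and (2) give

$$\|hW_2\|_2^2\le2\langle h^2,h\rangle=2\langle W_\infty h^2,W_2\rangle\le2\|h\|_2\|hW_2\|_2.$$

Therefore $\|hW_2\|_2\le2\sqrt j$. ∎

**Proof of Lemma 3.3.** Write $v=v_\lambda$. By (3), $v+v^*\succeq2I$ on the circle, and hence in the disc. So $v$ is unimodular with $\|v^{-1}\|_\infty\le1$, and $LW=((v-I)+I)v^{-1}=I$.

For a vector $x$, the Cauchy–Schwarz inequality gives

$$|Wvx|^2\le\big(\|U\|_{\rm op}^2+\kappa^{-1}\big)\big(|(v-I)x|^2+\kappa|W_2x|^2\big).$$

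By (3) and $\lambda\ge1$,

$$(v-I)^*(v-I)+\kappa W_2^*W_2=v^*v-(2\lambda-1)I-\kappa h(0)\preceq v^*v-v(0).$$

These two inequalities give (4). ∎

**Proof of Lemma 3.4.** Write $v=v_1$. By (4),

$$W^*W\preceq(1-\sigma)\big(I-v^{-*}v(0)v^{-1}\big).$$

Thus $\|W\|_\infty<1$, and $X$ is stable. With $E=v^{-1}X$,

$$(1-\sigma)^{-1}f^*f\preceq X^*X-E^*v(0)E.$$

Also $X^*X-\mu=(I-X)^*(I-X)=f^*D^*Df\preceq f^*f$. Consequently

$$\sigma f^*f\preceq\frac\sigma{1-\sigma}f^*f\preceq\mu-E^*v(0)E.$$

This proves the pointwise claim. Now take traces and integrate. Since $E$ is stable,

$$\int\sigma|f|^2\le2\operatorname{tr}X(0)-p-\operatorname{tr}E(0)^*v(0)E(0).$$

The right side is at most $2\operatorname{tr}X(0)$. Because $X(0)=v(0)E(0)$, it also equals

$$\operatorname{tr}v(0)-p-\operatorname{tr}\big[(E(0)-I)^*v(0)(E(0)-I)\big],$$

which is at most $\kappa j$. ∎

## D Sub-optimality Guarantee Proofs

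Fix $G\in\mathcal G^+_\gamma$ and any comparator $g$, and put $\Gamma=\|gF_\Delta\|_2$. By Proposition 2.2, it suffices to bound $\|fF_\Delta\|_2^2/\Gamma^2-1$ uniformly in $g$.

**Lemma D.1.** *One has*

$$\sqrt j\le2\|g\|_2,\qquad(1-\gamma)\|g\|_2\le\Gamma,\qquad\gamma\sqrt p\le\Gamma,\qquad\sqrt j\le4\Gamma.\tag{7}$$

*If $G$ is strictly proper, then for every controller that stabilizes both $G$ and $G^{\mathtt{md}}$,*

$$\operatorname{tr}X(0)\le p+\sqrt p\,\|g\|_2.\tag{8}$$

**Proof.** By (2),

$$j=\langle(L+D)g,h\rangle=\langle g,W_2\rangle+\langle Dg,h\rangle\le2\sqrt j\,\|g\|_2.$$

The second inequality holds because the singular values of $F_\Delta$ lie in $[1-\gamma,1+\gamma]$. The third holds because $g(L+D)$ is pointwise an idempotent of rank $p$. The fourth follows from the first two if $\gamma\le1/2$, and from the third and $j\le p$ otherwise.

If $G$ is strictly proper, the last $m$ columns of $L(0)$ and $D(0)$ vanish. The top blocks of $f(0)$ and $g(0)$ then both equal the inverse of the first block of $(L+D)(0)$. Hence $X(0)=I-D(0)g(0)$, which gives (8). ∎

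### D.1 Proof of Theorem 4.1

Since $\rho^2\le1-\varepsilon$, Lemma 3.4 applies to $U=W_\infty$ with $\sigma=\varepsilon/2$. It gives

$$\|f\|_2^2\le\min\{8j/\varepsilon^2,\ 4\operatorname{tr}X(0)/\varepsilon\}.\tag{9}$$

*Case $\rho\ge1/2$.* By (9) and (7), $\|fF_\Delta\|_2^2\le4\|f\|_2^2\lesssim\Gamma^2/\varepsilon^2$. This is the bound on $\mathcal G^+_\gamma$.

Now let $G$ be strictly proper. On the circle, write

$$F_\Delta=(F-\gamma W^*)+\gamma(D+W^*).$$

Since $FW=\gamma I$, and $W$ and $D$ are contractions,

$$(F-\gamma W^*)(F-\gamma W^*)^*\preceq(1-\gamma^2)I,\qquad(D+W^*)(D+W^*)^*\preceq X^{-1}+X^{-*}.$$

The second inequality gives $|f(D+W^*)|^2\le|X(D+W^*)|^2\le\operatorname{tr}(X+X^*)$. Using (9) and $\varepsilon\le1-\gamma$,

$$\|fF_\Delta\|_2^2\le4(1-\gamma)\|f\|_2^2+4\operatorname{tr}X(0)\le\frac{20(1-\gamma)}\varepsilon\operatorname{tr}X(0).$$

By (8) and (7), the right side is at most

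$$\frac{20(p+\sqrt p\,\Gamma)}{\varepsilon}\le\frac{40\,\Gamma^2}{\varepsilon\gamma^2}.$$

Since $\gamma\ge b/2$, the gap is $\lesssim\min\{\varepsilon^{-2},\varepsilon^{-1}b^{-2}\}\le2/(\varepsilon(\varepsilon+b^2))$.

*Case $\rho\le1/2$.* It suffices to prove that the gap is $\lesssim\rho^2$ on $\mathcal G^+_\gamma$. Here $\kappa\le8$ and $\|W\|_\infty^2\le1/2$ by (4), so $\|X\|_\infty\le4$.

Put $S=I-v_1^{-1}=\kappa hv_1^{-1}$. By (4),

$$W^*W\preceq I-v_1^{-*}v_1^{-1}\preceq S+S^*.$$

Thus (B5) gives $\|WDW\|_2\le\|W^*W\|_2\le2\kappa\|h\|_2$. The identities

$$W-W_2=\kappa(W_\infty-W)h,\qquad f-W=-WDWX$$

then yield $\|f-W_2\|_2\lesssim\|h\|_2\le\rho\sqrt j$.

Let $x=g-f$, so that $(L+D)x=0$. By (2), $\langle x,W_2\rangle=-\langle Dx,h\rangle$. Therefore

$$\langle xF_\Delta,fF_\Delta\rangle=-\langle Dx,h\rangle+\langle x,f-W_2\rangle+\langle x,f(F_\Delta F_\Delta^*-I)\rangle.$$

Since $\|F_\Delta F_\Delta^*-I\|_\infty\le3\gamma\le3\rho$ and $\|f\|_2\lesssim\sqrt j$, each term has modulus $\lesssim\rho\sqrt j\,\|x\|_2$. Hence

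$$\|fF_\Delta\|_2^2-\Gamma^2=-2\langle xF_\Delta,fF_\Delta\rangle-\|xF_\Delta\|_2^2\le C\rho\sqrt j\,\|x\|_2-\tfrac14\|x\|_2^2\le C^2\rho^2j.$$

Finally, $j\le16\Gamma^2$ by (7). ∎

### D.2 Proof of Theorem 4.2

If $\rho<1/2$ or $\gamma>1/2$, then $\varepsilon+b^2\ge1/4$ and Theorem 4.1 suffices. Assume from now on that $\varepsilon\le1/2$, $\gamma\le1/2$ and $G\in\mathcal G_\gamma$.

*Step 1: the additional margin.* Let $U=\mathcal B_\lambda(W_\infty)$ with $\lambda=\varepsilon^{-1/2}(1+j/\varepsilon)$. By (4),

$$|U|^2\le(1-3\varepsilon/4)\big(1-\lambda/|v_\lambda|^2\big).$$

Lemma 3.4 therefore applies with

$$\sigma=\frac\varepsilon2+\frac\lambda{2|v_\lambda|^2}.$$

Put $A_0=\int\sigma|f|^2$ and $A_1=\int\sigma|h|^2|f|^2$. Since $1/\sigma\le4\lambda+4\kappa^2|h|^2/\lambda$,

$$\|f\|_2^2\le4\lambda A_0+\frac{64A_1}{\lambda\varepsilon^2}.\tag{10}$$

*Step 2: the term $A_0$.* By (5) and (8), $A_0\le4j/\varepsilon$ and $A_0\le2+2\|g\|_2$. Thus

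$$\lambda A_0=\varepsilon^{-1/2}\Big(A_0+\frac j\varepsilon A_0\Big)\le\varepsilon^{-3/2}j\,(6+2\|g\|_2)\lesssim\varepsilon^{-3/2}\|g\|_2^2.\tag{11}$$

The last inequality uses $j\le4\|g\|_2^2$ and $j\le\sqrt j\le2\|g\|_2$.

*Step 3: the term $A_1$.* By (5), (1) and (2),

$$A_1\le\int|h|^2\mu\le2\langle Xh,h\rangle=2\langle fh,W_2\rangle.$$

For a SISO plant, $f$ can be replaced by $g$ in this pairing with a small error. For a row $[\alpha\ \ \beta]$, write $[\alpha\ \ \beta]^\perp=[-\beta;\alpha]$. From $(L+D)f=(L+D)g=1$ one obtains

$$f-g=q\,(L+D)^\perp,\qquad q=g_1f_2-g_2f_1.$$

The function $q$ is stable. Since $|L+D|\ge1/(2\gamma)$, it satisfies $|q|\le2\gamma(|f|+|g|)$.

Because $LL^\perp=0$, equation (2) gives $\langle qL^\perp h,W_2\rangle=0$. Consequently

$$\langle fh,W_2\rangle=\langle gh,W_2\rangle+\langle qD^\perp h,W_2\rangle\le2\|g\|_2\|hW_2\|_2+2\gamma\sqrt j\,\|fh\|_2.$$

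Now use $\|hW_2\|_2\le2\sqrt j\le4\|g\|_2$ and $\|fh\|_2^2\le2A_1/\varepsilon$:

$$A_1\le16\|g\|_2^2+4\gamma\sqrt{2jA_1/\varepsilon}\le16\|g\|_2^2+\frac{A_1}2+\frac{16\gamma^2j}\varepsilon.$$

Since $\gamma^2\le j\le4\|g\|_2^2$,

$$A_1\le128(1+j/\varepsilon)\|g\|_2^2=128\lambda\sqrt\varepsilon\,\|g\|_2^2.\tag{12}$$

Substituting (11) and (12) into (10) gives $\|f\|_2^2\lesssim\varepsilon^{-3/2}\|g\|_2^2$. The theorem follows from $\|fF_\Delta\|_2\le2\|f\|_2$ and $\|g\|_2\le2\Gamma$. ∎

## E Lower Bound Proofs

### E.1 Radii Bounded Away from the Margin

For $\varepsilon\ge\varepsilon_0$, Theorems 5.1 and 5.2 only require $\mathcal R\gtrsim\rho^2$, since $\mathcal R^+\ge\mathcal R$.

Take $G^{\mathtt{md}}=G_{0,b}I_p=\beta z^{-1}I_p$, where $p\in\{1,2\}$ and $\beta=c/b\ge\sqrt3$. Then $F=[bI\ \ c\zeta I]$, and the margin is $b$. The set $\mathcal G_\gamma$ contains both plants $G_\alpha=\beta(z-\alpha)^{-1}I$ with $\alpha=\pm\rho/2$.

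For a controller with feedthrough $k$,

$$(I+G_\alpha K)^{-1}=I+\mathcal O(\zeta),\qquad(I+G_\alpha K)^{-1}G_\alpha=\beta\zeta I+\beta(\alpha I-\beta k)\zeta^2+\mathcal O(\zeta^3).$$

For one of the two signs, $|\alpha I-\beta k|^2\ge p\alpha^2$. For that sign, $J(G_\alpha,K)\ge p(1+\beta^2+\alpha^2\beta^2)$.

On the other hand, the static controller $(\alpha/\beta)I$ has cost

$$p(1+\alpha^2/\beta^2)(1+\alpha^2+\beta^2)\le p\big(1+\beta^2+\tfrac52\alpha^2\big)\le2p\beta^2.$$

Since $\beta^2-5/2\ge\beta^2/6$, it follows that $\mathcal R\ge\alpha^2/12=\rho^2/48$.

From now on $\varepsilon\le\varepsilon_0$. By Proposition 2.2(c), only solutions with $\|W\|_\infty\le1$ need to be considered. Since $\gamma\le1/2$, every comparator $g$ gives

$$1+\operatorname{gap}(G,K)\ge\frac{\|f\|_2^2}{9\|g\|_2^2}.\tag{13}$$

### E.2 Coordinates for the Examples

Let $B_a=(a-\zeta)/(1-a\zeta)$. Direct multiplication shows that $G_{a,b}$ has the normalized factorization

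$$F=[\,b\ \ cB_a\,]\,O,\qquad O=\frac1{\sqrt{b^2+c^2a^2}}\begin{bmatrix}b&ca\\ca&-b\end{bmatrix}.$$

Absorb the constant orthogonal matrix $O$ into $W,D,f,g$. This changes no norm, and every $D$ with $D(0)=0$ still gives a strictly proper plant. In these coordinates,

$$L=[\,\rho^{-1}\ \ (c/\gamma)B_a\,].$$

The first entry $\phi$ of any solution satisfies $\phi(a)=\rho$, and $[\rho;0]$ is a solution. Hence the margin is $b$.

The function $\ell_a=(1-a^2)/(1-a\zeta)$ will be used to build comparators. It satisfies $\ell_a(a)=1$ and $\|\ell_a\|_2^2=1-a^2$.

### E.3 Proof of Theorem 5.1

Take $a=\rho$ and $b=\sqrt\varepsilon$. Define $G^{\mathtt{pt}}$ by

$$D=-[\,d\ \ 0\,],\qquad d=\rho\,\zeta B_a.$$

Then $G^{\mathtt{pt}}\in\mathcal G_\gamma$ and $X=1/(1-d\phi)$.

*The cost of a robust controller.* Let $s=1-\sqrt\varepsilon$. Since $1-\phi(a)=\varepsilon$, (B2) gives $1-\phi(s)\le2\sqrt\varepsilon$. Also

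$$1-B_a(s)=\frac{(1-a)(1+s)}{1-as}\le2\sqrt\varepsilon.$$

Applying (B3) to the product $\rho\cdot s\cdot B_a(s)\cdot\phi(s)$ gives

$$X(s)\ge\frac1{6\sqrt\varepsilon}.\tag{14}$$

By (B1), $\|X\|_2^2\ge1/(36\sqrt\varepsilon)$. By (1), $\|f\|_2\ge\|X\|_2-1$. Therefore $\|f\|_2^2\gtrsim\varepsilon^{-1/2}$.

*The optimal cost.* Put

$$g=\Big[\rho\ell_a;\ \ \frac\gamma c\cdot\frac{1-(1-\rho d)\ell_a}{B_a}\Big].$$

Since $d(a)=0$, the numerator vanishes at $a$, so $g$ is stable. It satisfies $(L+D)g=1$ and

$$\|g\|_2^2\le2\varepsilon+9\gamma^2/c^2\le14\varepsilon.\tag{15}$$

By (13), the gap is $\gtrsim\varepsilon^{-3/2}$. ∎

### E.4 Proof of Theorem 5.2

For $0<\eta\le1/2$, let $a_1=1-\eta$, $a_2=1-2\eta$ and $G^{\mathtt{md}}=\operatorname{diag}(G_{a_1,b},G_{a_2,b})$. In the coordinates of E.2,

$$L=[\,\rho^{-1}I_2\ \ (c/\gamma)B\,],\qquad B=\operatorname{diag}(B_{a_1},B_{a_2}).$$

The top $2\times2$ block $\Phi$ of any solution has $\Phi_{ii}(a_i)=\rho$, and $[\rho I;0]$ is a solution. So the margin is $b$.

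Let $\xi=(1,1)^T/\sqrt2$ and $\phi=\xi^T\Phi\xi$. By (B2), $1-\Phi_{22}(a_1)\le3\varepsilon$. Since $\Phi(a_1)$ is a real contraction,

$$0\le1-\phi(a_1)\le\operatorname{tr}(I-\Phi(a_1))\le4\varepsilon.\tag{16}$$

Couple the two channels by $D=-[\,d\,\xi\xi^T\ \ 0\,]$, where $d$ is a stable scalar with $\|d\|_\infty\le\rho$. Then

$$X\xi=\frac\xi{1-d\phi},\qquad\|f\|_2\ge\|X\xi\|_2-1.\tag{17}$$

*A comparator for every such $d$.* For $\{i,k\}=\{1,2\}$, put

$$\Psi_i=\frac{\ell_{a_i}B_{a_k}}{B_{a_k}(a_i)\,\big(\rho^{-1}-d(a_i)/2\big)},\qquad\Psi=\operatorname{diag}(\Psi_1,\Psi_2).$$

Here $|B_{a_k}(a_i)|=\eta/(1-a_1a_2)\ge1/3$ and $|\rho^{-1}-d(a_i)/2|\ge1/2$. Hence $\|\Psi\|_2^2\lesssim\eta$.

Row $i$ of $I-(\rho^{-1}I-d\xi\xi^T)\Psi$ vanishes at $a_i$. Therefore

$$g=\Big[\Psi;\ \ \frac\gamma cB^{-1}\big(I-(\rho^{-1}I-d\xi\xi^T)\Psi\big)\Big]$$

is a comparator, and

$$\|g\|_2^2\lesssim\eta+b^2.\tag{18}$$

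*Feedthrough allowed.* Take $\eta=1/2$ and $d=\rho$. By (16), $1-d\phi(1/2)\le5\varepsilon$. Then (B1) and (17) give $\|f\|_2^2\gtrsim\varepsilon^{-2}$. By (13) and (18), $\mathcal R^+\gtrsim\varepsilon^{-2}$.

*Strictly proper plants.* Take $\eta=\varepsilon+b^2$, so that $a_1\le\rho$. The function $1-\phi$ either vanishes identically or has no zero in the open disc. By the minimum modulus principle and (16), there is a point $\zeta_0=\rho e^{i\omega}$ with $|1-\phi(\zeta_0)|\le4\varepsilon$. Put

$$d_0=\zeta\,\frac{\cos\omega-\zeta}{1-\zeta\cos\omega},\qquad d=\rho d_0.$$

When $\cos\omega=\pm1$, this reads $d_0=\pm\zeta$. In all cases $d_0$ is stable, has modulus one on the circle, and vanishes at zero. So the perturbed plant lies in $\mathcal G_\gamma$. Moreover,

$$\frac2{1-d_0}=\frac1{1-e^{-i\omega}\zeta}+\frac1{1-e^{i\omega}\zeta}.$$

At $\zeta_0$ the first term equals $1/\varepsilon$ and the second has positive real part. Thus $|1-d_0(\zeta_0)|\le2\varepsilon$, and (B3) gives $|1-d(\zeta_0)\phi(\zeta_0)|\le7\varepsilon$.

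By (B1), $\|X\xi\|_2^2\ge1/(49\varepsilon)$. Equations (13), (17) and (18) now give $\mathcal R\gtrsim1/(\varepsilon(\varepsilon+b^2))$. ∎

### E.5 Proof of Proposition 5.3

Keep the notation of E.3. Let $P_x(\theta)=(1-x^2)/|1-xe^{i\theta}|^2$ be the Poisson kernel.

*The minimizer.* The solutions in $\mathcal H_\infty$ are $W=[\phi;\ (b/c)(\rho-\phi)/B_a]$ with $\phi(a)=\rho$. With $\psi=(\phi-\rho b^2)/c$,

$$|W|^2=|\phi|^2+(b/c)^2|\rho-\phi|^2=\gamma^2+|\psi|^2.\tag{19}$$

Thus (6) minimizes $\|\psi\|_2$ subject to $\psi(a)=\rho c$ and $|\psi|^2\le R^2$, where $R^2=r^2-\gamma^2$.

By Jensen's inequality, every feasible $\psi$ satisfies $\int P_a\log|\psi|^2\ge2\log(\rho c)$. Choose $t>0$ so that $\chi=\min\{R^2,tP_a\}$ has $\int P_a\log\chi=2\log(\rho c)$. Pointwise, $\chi$ uniquely minimizes $y-tP_a\log y$ over $0<y\le R^2$. Hence the optimal $\psi$ is the outer function with $|\psi|^2=\chi$ and $\psi(a)>0$. It has real coefficients, so (14) applies.

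*The constraint is active on an arc.* One has

$$\int P_a\log\frac{R^2}\chi=\log\frac{R^2}{\rho^2c^2}\le\frac{1-\rho^2}{\rho^2c^2}\lesssim\varepsilon.\tag{20}$$

Let $\theta_1=\varepsilon^{1/4}$ and $\Lambda=\{|\theta|\le\theta_1\}$. Suppose that $\chi(\theta_1)<R^2$. Since $P_a(2\theta_1)/P_a(\theta_1)\to1/4$ as $\varepsilon\to0$, it follows for small $\varepsilon$ that $\chi\le R^2/2$ on $[2\theta_1,3\theta_1]$. The left side of (20) is then $\gtrsim\varepsilon/\theta_1=\varepsilon^{3/4}$, which is impossible for small $\varepsilon_0$.

Hence $|W|=r\ge\rho$ on $\Lambda$. By (19), $|\phi|^2\ge\rho^2-4b^2/c^2$ there. It follows that

$$\mu=(1-|d\phi|^2)|X|^2\lesssim\varepsilon|X|^2\quad\text{on }\Lambda.\tag{21}$$

*The cost.* The function $\mu$ is nonnegative, and $\int\mu=2X(0)-1=1$. By (14),

$$\int P_s\mu=2X(s)-1\ge\frac1{3\sqrt\varepsilon}-1.$$

The kernel $P_s$ is at most $2/\sqrt\varepsilon$ everywhere and is $\lesssim1$ outside $\Lambda$. Therefore $\int_\Lambda\mu\gtrsim1$, and (21) gives $\|X\|_2^2\gtrsim1/\varepsilon$. Thus $\|f\|_2^2\gtrsim1/\varepsilon$. By (13) and (15), the gap is $\gtrsim\varepsilon^{-2}$.

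Finally, the nominal LQG controller corresponds to the unconstrained minimizer $\psi=\rho c\,\ell_a$. By (19), $\|W_2\|_\infty\ge\rho c(1+a)>1$. By Proposition 2.2(c), it fails to stabilize some plant in $\mathcal G_\gamma$. ∎
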